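\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools,fullpage,booktabs}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\Sys}{\mathcal{S}}
\newcommand{\Fil}{\mathcal{F}}
\newcommand{\Mart}{\mathcal{M}}
\newcommand{\Bil}{\mathcal{B}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\OOt}{\widetilde{\mathcal{O}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\title[What exploration buys]{What exploration buys: the regret of adaptive linear-quadratic control up to an additive constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

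\begin{document}

\begin{abstract}
The square-root regret rate of adaptive linear-quadratic control describes how the cost of learning grows, but it does not say what that cost is. We determine it up to a bounded error. Consider a Gaussian linear system with $m$ inputs and unknown system matrices. Given the horizon $T$ and one stabilizing gain, we construct a policy whose expected regret is $2m\kappa\sqrt T+O(1)$, where $\kappa$ is an explicit function of the Riccati solution. No policy improves on this value by more than a constant, either throughout an open set of systems or on average under a smooth prior. A single policy that ignores the prior therefore solves the Bayesian dual control problem within an additive constant. In particular, the optimal regret has no term of order $T^{1/4}$ or $\log T$. The policy allocates its probing noise by a square-root law. At this allocation, the logarithmic cost of estimating the closed loop is repaid by the information contained in the resulting changes of gain. The lower bound follows from integration by parts along directions selected by the observed trajectory.
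\end{abstract}

\maketitle

\section{Introduction}

The Linear-Quadratic Regulator (LQR) with unknown dynamics is a basic model of reinforcement learning with continuous states and actions. Its difficulty is that good control produces poor data. A fixed linear feedback reveals only the closed-loop matrix, which does not determine the optimal feedback. The learner must therefore pay for inputs that it believes to be suboptimal. Balancing the two roles of the input is Feldbaum's dual control problem \cite{feldbaum}.

Regret of order $\sqrt T$ is attainable over $T$ steps, up to logarithmic factors \cite{abbasi,cohen,mania}, and is unavoidable in general \cite{cassel,simchowitz,ziemann}. These rates do not identify the optimal cost. Even a sharp leading coefficient would leave an unbounded gap, because several lower-order costs arise naturally. Parameter errors of size $T^{-1/4}$ produce cubic terms of total size $T^{1/4}$. Tuning the exploration requires a pilot experiment. Refining the closed-loop estimate costs about $1/t$ at time $t$, hence $\log T$ overall. We ask the following:
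\begin{quote}
\emph{which of these costs must be paid, and can an explicit policy come within a constant of the best possible regret, however long the horizon?}
\end{quote}

We show that none of them must be paid. Our starting point is the allocation principle that Biccari and Song \cite{biccari} develop for private training. They choose the variance of injected noise as a control, propagate its effect through the dynamics, and equalize the marginal value of expenditure. In their linear-quadratic model, a linear budget meets a reciprocal loss, and a square-root law results. Applied to exploration, the same principle gives
\begin{itemize}
\item the optimal probing covariance in closed form;
\item a cancellation between the cost and the information value of unplanned deviations;
\item a choice of test function that makes a Bayesian lower bound accurate to a constant.
\end{itemize}

\subsection{Problem formulation and scope}

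The state $x_t\in\RR^d$ and the input $u_t\in\RR^m$ obey
\begin{equation}\label{eq:system}
x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_0=0,\qquad w_t\overset{\rm iid}{\sim}\mathcal N(0,I_d).
\end{equation}
The parameter $\theta=[A\ B]$ is unknown. The cost matrices $Q,R\succ0$ and the horizon $T$ are known. A policy $\pi$ chooses $u_t$ from $x_0,\ldots,x_t$ and independent randomness. For stabilizable $\theta$, let $P\succ0$ solve the Riccati equation and let $K$ be the optimal gain:
\[
P=Q+A^\top PA-A^\top PB\Psi^{-1}B^\top PA,\qquad \Psi=R+B^\top PB,\qquad K=-\Psi^{-1}B^\top PA.
\]
The optimal average cost is $\tr P$, and the regret is
\[
\Reg_T(\pi,\theta)=\E_\theta\sum_{t<T}\big(x_t^\top Qx_t+u_t^\top Ru_t\big)-T\tr P.
\]
Our answer is expressed through the quantities
\begin{equation}\label{eq:kappa}
L=A+BK,\qquad \Sigma=L\Sigma L^\top+I_d,\qquad \Lambda=PL,\qquad H=\Lambda\Sigma\Lambda^\top,\qquad \kappa=\sqrt{\tr H}.
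\end{equation}
Any known noise covariance $W\succ0$ reduces to \eqref{eq:system} by the change of state $x\mapsto W^{-1/2}x$.

A policy tuned to one parameter has bounded regret at that parameter. Lower bounds must consequently involve a set of systems or a prior. We treat both, always comparing the regret at $\theta$ with $2m\kappa(\theta)\sqrt T$. The upper bound holds at each individual $\theta$.

\subsection{Related work and positioning}

\subsubsection{Regret of adaptive LQR}
Simchowitz and Foster \cite{simchowitz} match the dependence on the dimensions, up to logarithmic and system-dependent factors. Their lower bound uses the perturbations in Lemma~\ref{lem:sensitivity}. Jedra and Proutiere \cite{jedra} bound the expected regret. Ziemann and Sandberg \cite{ziemann} prove local minimax lower bounds through the van Trees inequality, and point to the large remaining gap in how the least possible regret depends on control-theoretic parameters. Wang and Janson \cite{wang} compute the asymptotic regret of one algorithm with decaying probing noise. Liu \cite{liu} classifies the local rates under structured uncertainty. The recent preprint \cite{caps} studies sharp leading constants in a related trade-off between information and exploration. We know of no earlier result that determines the optimal regret of \eqref{eq:system} with a bounded remainder, and this remainder is our contribution. See Table~\ref{tab:related}.

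\begin{table}[ht]
\centering\small
\begin{tabular}{lccl}
\toprule
Reference & Upper bound & Lower bound & Precision\\
\midrule
\cite{simchowitz} & Yes & Yes & Logarithmic and system-dependent factors\\
\cite{ziemann} & No & Yes & Explicit multiple of $\sqrt T$\\
\cite{wang} & Yes & No & Leading term for one algorithm\\
\cite{liu} & Yes & Yes & Constant factors\\
This paper & Yes & Yes & Additive constant\\
\bottomrule
\end{tabular}
\vspace{0.2cm}
\caption{Representative regret guarantees for adaptive LQR.}\label{tab:related}
\end{table}

\subsubsection{Allocation of noise}
The paper \cite{biccari} concerns a fixed privacy budget and a known design model. We borrow its viewpoint but use none of its theorems. Similar trade-offs are familiar in experiment design for control \cite{wagenmaker}. Colin, Hjalmarsson and Bombois \cite{colin} show, in an approximate model of the regret, that a learner who knows the horizon should explore at the start. Our policy does so. Their model assigns a fixed information rate to the exploitation phase, so it does not contain the cancellation that removes our logarithmic term.

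\subsubsection{Second-order statistical methods}
Bounded excess cost in sequential point estimation \cite{woodroofe77} and second-order minimax estimation \cite{levit} are classical analogues of our results. The lower bound combines the van Trees method \cite{gill} with integration by parts conditional on adaptively collected data, as in Woodroofe \cite{woodroofe89}. Measuring information by the dispersion of past actions is standard in dynamic pricing \cite{keskin}. The safeguard in our policy follows \cite{cassel}.

\subsection{Main contributions}
\begin{itemize}
\item[1.] \emph{A lower bound with bounded remainder.} Under a smooth prior, every policy has average regret at least $2m\sqrt T\,\E\kappa-O(1)$. The dependence of the remainder on the prior is explicit (Theorem~\ref{thm:lower}).
\item[2.] \emph{A matching policy.} With $O(\log T)$ updates and a probing covariance of order one, we attain regret $2m\kappa(\theta)\sqrt T+O(1)$, uniformly on compact sets (Theorem~\ref{thm:upper}). The policy is within a constant of the Bayes optimum for every smooth prior on such a set (Corollary~\ref{cor:optimal}).
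\item[3.] \emph{The mechanism that removes the logarithm.} One correction term extracts information from past changes of gain. Deleting it increases the regret by $\Theta(\log T)$ whenever the optimal gain has a nonzero derivative in $A$ (Proposition~\ref{prop:log}).
\end{itemize}

\subsection{Notation}
Quantities such as $P$, $K$ and $\kappa$ are evaluated at $\theta$ unless another argument is shown. The constants $c,C>0$ may change from line to line. They depend only on $Q$, $R$, the set $\Theta$ and the gain $K_{\rm s}$ of Section~\ref{subsec:assumptions}, and never on $T$ or on a time index. Further conventions are listed in Table~\ref{tab:notation}.

\begin{table}[ht]
\centering\small
\begin{tabular}{ll}
\toprule
Notation & Meaning\\
\midrule
$|\cdot|$, $\ip{\cdot}{\cdot}$ & Euclidean or Frobenius norm and inner product\\
$\Sys$ & the open set of stabilizable $\theta=[A\ B]$ with $A\ne0$\\
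$Z=\OO(a)$ & $(\E|Z|^p)^{1/p}\le C_pa$ for every $p\ge1$\\
$\OOt$, $\widetilde O$ & $\OO$ and $O$ up to a fixed power of $\log T$\\
$Z\otimes Z'$ & the array of all products of an entry of $Z$ and an entry of $Z'$\\
\bottomrule
\end{tabular}
\vspace{0.2cm}
\caption{Recurring notation.}\label{tab:notation}
\end{table}

\subsection{Organization}
Section~\ref{sec:accounting} expresses the regret as an allocation problem. Section~\ref{sec:lower} states the lower bound, and Section~\ref{sec:policy} presents the policy and its guarantees. Section~\ref{sec:conclusion} lists what remains open. Appendices~\ref{app:lower} and~\ref{app:upper} prove the results of Sections~\ref{sec:lower} and~\ref{sec:policy}.

\section{Regret accounting and the allocation law}\label{sec:accounting}

\subsection{Analytical assumptions}\label{subsec:assumptions}
\begin{itemize}
\item[(A1)] The parameter belongs to a compact set $\Theta\subset\Sys$.
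\item[(A2)] A gain $K_{\rm s}$ is known such that $A+BK_{\rm s}$ has spectral radius less than one for all $\theta\in\Theta$.
\end{itemize}
The lower bound needs only (A1). The policy uses $K_{\rm s}$ but does not need to know $\Theta$.

We use two standard facts. The matrix $L$ is stable, and $P$ is a real-analytic function on the stabilizable set \cite{delchamps}. Moreover,
\begin{equation}\label{eq:stationarity}
P=Q+K^\top RK+L^\top PL,\qquad RK+B^\top PL=0.
\end{equation}
If $L=0$, the second identity forces $K=0$ and then $A=0$. Hence $\kappa$ is positive and smooth on $\Sys$.

\subsection{Sensitivity of the optimal gain}
The derivative of $K$ has one part that is visible in closed loop and another that requires exploration.

\begin{lemma}\label{lem:sensitivity}
For $E\in\RR^{d\times d}$ and $\Delta\in\RR^{d\times m}$, put $k(E)=DK(\theta)[E,0]$ and $\ell(\Delta)=-\Psi^{-1}\Delta^\top\Lambda$. Then
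\begin{equation}\label{eq:DK}
DK(\theta)[E,\Delta]=k(E+\Delta K)+\ell(\Delta).
\end{equation}
\end{lemma}

\begin{proof}
Along the line $\theta+s[-\Delta K\ \ \Delta]$, the fixed gain $K$ has closed loop $L$ and cost matrix $P$. The Riccati solution therefore satisfies $P(s)\preceq P(0)$, so $P'(0)=0$. Differentiating the second identity in \eqref{eq:stationarity} gives $\Psi K'(0)+\Delta^\top PL=0$. Linearity yields \eqref{eq:DK}.
\end{proof}

The map $k$ is computed from one Lyapunov equation. Differentiating \eqref{eq:stationarity} gives $k(E)=-\Psi^{-1}B^\top(PE+P'L)$, where $P'=L^\top P'L+E^\top PL+L^\top PE$.

\subsection{Expenditure and tracking error}
Write $e_t=u_t-Kx_t$ and $D_T=\sum_{t<T}e_t^\top\Psi e_t$.

\begin{lemma}\label{lem:regret}
Assume \textup{(A1)}, and choose $\gamma\in(0,1)$ with $Q\succeq\gamma P$ on $\Theta$. Put $T'=\max\{0,T-\lceil\gamma^{-1}\log T\rceil\}$. Whenever the regret is finite,
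\begin{equation}\label{eq:regret}
\Reg_T=\E_\theta D_T-\E_\theta[x_T^\top Px_T],\qquad \Reg_T\ge(1-T^{-1})\,\E_\theta D_{T'}-C.
\end{equation}
\end{lemma}

\begin{proof}
Let $c_t$ be the expected stage cost and $p_t=\E_\theta[x_t^\top Px_t]$. The Riccati equation gives
\[
c_t=\tr P+\E_\theta[e_t^\top\Psi e_t]+p_t-p_{t+1},
\]
and summation proves the identity. For the inequality, we use weights in the spirit of \cite{lincoln}. Set $a_t=1-(1-\gamma)^{T-1-t}$, so that $c_t\ge a_tc_t+(1-a_t)\gamma p_t$. All the $p_t$ cancel in the sum, because $p_0=0$, $a_{T-1}=0$ and $a_t+(1-a_t)\gamma=a_{t-1}$. Thus
\[
\Reg_T\ge\sum_{t<T}a_t\,\E_\theta[e_t^\top\Psi e_t]-\gamma^{-1}\tr P.
\]
Finally, $a_t\ge1-T^{-1}$ for $t<T'$.
\end{proof}

Now regress the inputs on the states. When $X$ is invertible, define
\[
X=\sum_{t<T}x_tx_t^\top,\qquad \bar K=\Big(\sum_{t<T}u_tx_t^\top\Big)X^{-1},\qquad \bar e_t=u_t-\bar Kx_t,\qquad U=\sum_{t<T}\bar e_t\bar e_t^\top.
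\]
These quantities are observable. With $\delta=\bar K-K$, orthogonality of the residuals gives
\begin{equation}\label{eq:split}
D_T=\tr(\Psi U)+\tr(\Psi\delta X\delta^\top).
\end{equation}
The first term is the expenditure on exploration. It includes every departure from a constant gain, whether deliberate or not. The second term measures how well the average gain tracks the optimal one.

\subsection{The square-root law}\label{subsec:law}
This subsection explains the answer and is not used as a step in the proofs. An expenditure $U$ should determine each row of $B$ with covariance about $U^{-1}$. By Lemma~\ref{lem:sensitivity}, the second term of \eqref{eq:split} then has mean about $\kappa^2T\tr((\Psi U)^{-1})$. With $M=\Psi^{1/2}U\Psi^{1/2}$,
\begin{equation}\label{eq:law}
\tr(\Psi U)+\kappa^2T\tr\big((\Psi U)^{-1}\big)=2m\kappa\sqrt T+\big|M^{1/2}-\kappa\sqrt T\,M^{-1/2}\big|^2.
\end{equation}
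The minimizer is
\begin{equation}\label{eq:V}
U=\sqrt T\,V,\qquad V\coloneqq\kappa\Psi^{-1}.
\end{equation}
There, the marginal value of expenditure equals its price in every direction. An error of size $\eta=o(\sqrt T)$ in $U$ changes \eqref{eq:law} by only $O(\eta^2/\sqrt T)$. Unplanned expenditure of size up to $T^{1/4}$ should therefore have bounded net cost, provided that the information it generates is used.

\section{A lower bound with bounded remainder}\label{sec:lower}

For a $C^2$ probability density $\varphi$ on $\RR^{d\times(d+m)}$ with compact support, define
\[
\mathcal I(\varphi)=\int\Big(|\nabla^2\varphi|+\frac{|\nabla\varphi|^2}{\varphi}\Big)d\theta,
\]
with $0/0=0$. This is finite, since nonnegativity implies $|\nabla\varphi|^2\le2\varphi\sup|\nabla^2\varphi|$.

\begin{theorem}\label{thm:lower}
Assume \textup{(A1)}. For every horizon $T$, every policy $\pi$ and every $C^2$ density $\varphi$ supported in $\Theta$,
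\[
\int\big(\Reg_T(\pi,\theta)-2m\kappa(\theta)\sqrt T\big)\varphi(\theta)\,d\theta\ge-C\big(1+\mathcal I(\varphi)\big).
\]
\end{theorem}

The policy may depend on $T$ and $\varphi$, and it may use nonlinear feedback or arbitrarily large inputs. The proof fixes a trajectory and moves the parameter in the directions $[-\Delta\bar K\ \ \Delta]$. The curvature of the log-likelihood in these directions is exactly $U$. We compare $\delta$ with the corresponding score, scaled according to \eqref{eq:V}. The square of this score cancels the first term of \eqref{eq:split}, so $U$ is never inverted and need not concentrate.

Rescaling the prior gives a local statement.

\begin{corollary}\label{cor:local}
If $\Theta$ contains the ball of radius $\varrho\le1$ about $\theta_0$, then every policy satisfies
\[
\sup_{|\theta-\theta_0|\le\varrho}\big(\Reg_T(\pi,\theta)-2m\kappa(\theta)\sqrt T\big)\ge-C\varrho^{-2}.
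\]
\end{corollary}

\section{The probe-and-reuse policy}\label{sec:policy}

\subsection{Construction and algorithm}
For $T<2^{12}$, use $K_{\rm s}$ throughout. Otherwise put $N=\lceil\sqrt T\rceil$, and let $\nu_t\sim\mathcal N(0,I_m)$ be independent probes. The policy $\pi^\star$ has two stages and a safeguard.

\medskip\noindent\textbf{Stage I: probing.} Set $i_*=\lfloor\frac12\log_2N\rfloor$, $t_0=0$ and $t_i=\lceil2^{i-i_*}N\rceil$ for $1\le i\le i_*$. Epoch $i$ consists of the times $t_i\le t<t_{i+1}$.
\begin{enumerate}
\item In epoch $0$, apply $u_t=K_{\rm s}x_t+\nu_t$.
\item In epoch $i$, for $1\le i<i_*$, apply $u_t=K(\hat\theta_i)x_t+V(\hat\theta_i)^{1/2}\nu_t$. Here $\hat\theta_i$ is the least-squares estimate of $\theta$ from epoch $i-1$.
\item At time $N$, compute the least-squares estimate $\hat\theta=[\hat A\ \hat B]$ from all $N$ transitions. Let $\hat K,\hat k,\hat\Sigma,\hat\Lambda,\hat\kappa$ denote the corresponding quantities at $\hat\theta$.
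\end{enumerate}

\noindent\textbf{Stage II: reuse.} Divide the remaining time into epochs $j=0,\ldots,j_*$ of lengths $n_j=2^jN$, truncating the last one at $T$. In epoch $j$, apply $u_t=F_jx_t$ without probing. Afterwards, regress $x_{t+1}$ on $x_t$ over that epoch, call the resulting matrix $\hat L_j$, and set $r_j=\hat L_j-\hat A-\hat BF_j$. The gains are $F_0=\hat K$ and, for $j\ge1$,
\begin{equation}\label{eq:gains}
F_j=\hat K+\hat k(r_{j-1})-\frac{Y_j^\top\hat\Lambda}{\hat\kappa N},\qquad
Y_j=\sum_{i=1}^{j-2}n_i\,(r_i-r_{j-1})\,\hat\Sigma\,\hat k(r_{i-1}-r_{j-1})^\top.
\end{equation}

\noindent\textbf{Safeguard.} If a Gram matrix is singular, an estimate of $\theta$ lies outside $\Sys$, or a prescribed input would give $|x_t|+|u_t|>T$, apply $u_t=K_{\rm s}x_t$ from then on.

\medskip
The term $\hat k(r_{j-1})$ corrects the gain using the latest closed-loop estimate. Its noise makes the gain fluctuate between epochs. The matrix $Y_j$ correlates these fluctuations with the observed responses and so refines the estimate of $B$.

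\subsection{Regret guarantees}

\begin{theorem}\label{thm:upper}
Assume \textup{(A1)} and \textup{(A2)}. For every $T$,
\[
\sup_{\theta\in\Theta}\big|\Reg_T(\pi^\star,\theta)-2m\kappa(\theta)\sqrt T\big|\le C.
\]
\end{theorem}

Together with the lower bound, this answers the question of the introduction in both formulations.

\begin{corollary}\label{cor:optimal}
Assume \textup{(A1)} and \textup{(A2)}, and let $\Theta$ have nonempty interior. As $T\to\infty$,
\[
\inf_\pi\sup_{\theta\in\Theta}\big(\Reg_T(\pi,\theta)-2m\kappa(\theta)\sqrt T\big)=O(1).
\]
For every $C^2$ density $\varphi$ supported in $\Theta$,
\[
\inf_\pi\int\Reg_T(\pi,\theta)\varphi(\theta)\,d\theta=2m\sqrt T\int\kappa\varphi\,d\theta+O(1).
\]
Both remainders are bounded in absolute value, and $\pi^\star$ attains both infima up to a constant.
\end{corollary}

For example, the scalar system $A=B=Q=R=1$ has $P=(1+\sqrt5)/2$, $L=P^{-2}$ and $\kappa=5^{-1/4}$. The regret of $\pi^\star$ on this system is $2\cdot5^{-1/4}\sqrt T+O(1)$.

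\subsection{Where does the logarithm go?}
Each epoch of Stage II spends a constant amount on gain fluctuations. Call the total $\mathcal E_T$; it is of order $\log T$. The last term of $F_j$ adds variance, which costs a further $\mathcal E_T$. It also shrinks the error inherited from Stage I, which saves $2\mathcal E_T$. These three amounts hold up to bounded errors, and they balance because Stage I follows \eqref{eq:V}. Without the last term, the first cost remains.

\begin{proposition}\label{prop:log}
Assume \textup{(A1)} and \textup{(A2)}, and let $\pi^0$ be the policy $\pi^\star$ with $Y_j$ replaced by zero. If the linear map $k$ is nonzero at $\theta\in\Theta$, then, as $T\to\infty$,
\[
\Reg_T(\pi^0,\theta)-2m\kappa(\theta)\sqrt T\asymp\log T.
\]
\end{proposition}

\section{Conclusion}\label{sec:conclusion}

With a known horizon, the cost of learning an unstructured Gaussian LQR is $2m\kappa\sqrt T$ up to a bounded error. A matrix square-root law fixes the expenditure on exploration. Its optimality condition then lets the learner recover the costs of the pilot experiment and of later changes of gain.

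The remainder depends on $\Theta$, and we have not quantified this dependence or identified the constant term. The argument also uses Gaussian noise of known covariance and a fully observed state. Whether a bounded remainder survives without these assumptions is not decided here.

\appendix

\section{Proofs of the results in Section~\ref{sec:lower}}\label{app:lower}

\subsection{Proofs: Regular trajectories}
Write $D=D_T$, and let $\Pi$ solve $\Pi=\Lambda^\top\Lambda+L^\top\Pi L$. Expanding $\Pi$ and $\Sigma$ as series shows that $\tr\Pi=\kappa^2$. Call a trajectory \emph{regular} if
\[
\tfrac12I\preceq X/T\preceq C_1I\qquad\text{and}\qquad|\bar K|\le C_1.
\]
This condition does not involve $\theta$.

\begin{lemma}\label{lem:regular}
There is $C_1$, depending only on $\Theta,Q,R$, such that the following holds whenever $\theta\in\Theta$ and $\E_\theta D<\infty$. The probability of an irregular trajectory is at most $C(1+\E_\theta D)/T$. On regular trajectories,
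\begin{equation}\label{eq:s2}
\tr(\Lambda X\Lambda^\top)=\kappa^2T+2\ip{B^\top\Pi LX}{\delta}+\zeta,
\end{equation}
where $\E_\theta|\zeta|\le C(\sqrt T+\E_\theta D)$.
\end{lemma}

\begin{proof}
We have $x_{t+1}=Lx_t+Be_t+w_t$. Write $x_t=x_t^*+x_t'$, where $x^*$ is driven by $w$ and $x'$ by $Be$. The powers of $L$ decay geometrically, uniformly on $\Theta$, so Young's inequality gives $\sum_{t\le T}|x_t'|^2\le CD$.

The process $x^*$ is Gaussian with geometrically decaying covariances. By Wick's formula, $X^*=\sum_{t<T}x_t^*x_t^{*\top}$ satisfies $\E|X^*-T\Sigma|^2\le CT$. Suppose that $|X^*-T\Sigma|\le cT$ and $D\le cT$, with $c$ small. Then $|X/T-\Sigma|\le\frac12$ by Cauchy--Schwarz. Since $\Sigma\succeq I$, \eqref{eq:split} gives $|\delta|^2\le CD/T\le C$, and the trajectory is regular for a suitable $C_1$. Markov's inequality proves the probability bound.

Next, by the definition of $\Pi$,
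\[
\sum_{t<T}|\Lambda x_t|^2=\sum_{t<T}\big(x_{t+1}^\top\Pi x_{t+1}-x_t^\top L^\top\Pi Lx_t\big)-x_T^\top\Pi x_T.
\]
Expand $x_{t+1}$ and use $\sum_te_tx_t^\top=\delta X$. This gives \eqref{eq:s2} with
\[
\zeta=\sum_{t<T}e_t^\top B^\top\Pi Be_t-x_T^\top\Pi x_T+\sum_{t<T}\big(2w_t^\top\Pi(Lx_t+Be_t)+w_t^\top\Pi w_t-\tr\Pi\big).
\]
The first two terms have $L^1$ norm at most $C(1+\E_\theta D)$. The last sum is a martingale with second moment at most $C(T+\E_\theta D)$.
\end{proof}

\subsection{Proofs: Integration by parts along one trajectory}
Fix the random seed of the policy. The inputs are then functions of the states, and $(x_1,\ldots,x_T)$ has density
\[
p_\theta=(2\pi)^{-dT/2}\exp\Big(-\frac12\sum_{t<T}|w_t(\theta)|^2\Big),\qquad w_t(\theta)=x_{t+1}-Ax_t-Bu_t.
\]
For a fixed trajectory, $D$, $\delta$ and $\zeta$ are functions of $\theta$. For any such function $v$, write $[v]=\int v\,p_\theta\,d\theta$. Put
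\[
\omega=\varphi+|\nabla^2\varphi|+|\nabla\varphi|^2/\varphi,
\]
and note that $|\nabla\varphi|\le\omega$.

\begin{lemma}\label{lem:path}
For every regular trajectory,
\[
[\varphi D]\ge2m\sqrt T\,[\varphi\kappa]-C[\omega]-CT^{-1/2}\,[\varphi(D+|\zeta|)].
\]
\end{lemma}

\begin{proof}
Let $\partial_\Delta$ denote the derivative in $\theta$ in the direction $(-\Delta\bar K,\Delta)$. This direction is constant because the trajectory is fixed. Put $S=\sum_{t<T}w_t(\theta)\bar e_t^\top$. From $\partial_\Delta w_t=-\Delta\bar e_t$ and \eqref{eq:DK},
\begin{equation}\label{eq:derivatives}
\partial_\Delta\log p_\theta=\ip S\Delta,\qquad \partial_\Delta S=-\Delta U,\qquad \partial_\Delta\delta=\Psi^{-1}\Delta^\top\Lambda+k(\Delta\delta).
\end{equation}
For a compactly supported $C^1$ field $Z(\theta)\in\RR^{d\times m}$, let $\dv Z$ be the trace of the linear map $\Delta\mapsto\partial_\Delta Z$. Integration by parts gives
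\begin{equation}\label{eq:stein}
[\ip SZ]=-[\dv Z].
\end{equation}
Define
\[
s=\sqrt{\tr(\Lambda X\Lambda^\top)},\qquad \Upsilon=-S^\top\Lambda/s,\qquad \ip{a}{a'}_X=\tr(\Psi aXa'^\top).
\]
By regularity, $s/\sqrt T$ is bounded away from zero on $\Theta$. It is also bounded above, as are its derivatives of each fixed order. All these bounds are uniform over regular trajectories. Identity \eqref{eq:split} becomes
\begin{equation}\label{eq:square}
D=\big(\tr(\Psi U)-\|\Upsilon\|_X^2\big)+2\ip\delta\Upsilon_X+\|\delta-\Upsilon\|_X^2.
\end{equation}

\emph{Step 1: the expenditure cancels.} The matrix $M=\Lambda X\Lambda^\top/s^2$ has trace one, and $\|\Upsilon\|_X^2=\ip S{MS\Psi}$. Apply \eqref{eq:stein} to $Z=\varphi MS\Psi$. Differentiating the factor $S$ contributes $-\varphi\tr(M)\tr(U\Psi)$ to $\dv Z$. The other contributions have the form $\ip S{Z_1}$, where the entries of $Z_1$ are sums of first derivatives of entries of $\varphi M\otimes\Psi$. A second application of \eqref{eq:stein} gives
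\begin{equation}\label{eq:cancel}
[\varphi\|\Upsilon\|_X^2]=[\varphi\tr(\Psi U)]+[\dv Z_1],\qquad|\dv Z_1|\le C\omega.
\end{equation}

\emph{Step 2: the cross term.} Call a field $g(\theta)\in\RR^{m\times d}$ \emph{admissible} if it is a linear combination of $\varphi$ and its first derivatives, with coefficients that are bounded by $C$ on $\Theta$ together with their first derivatives. Such a field satisfies $|g|+|\nabla g|+|g|^2/\varphi\le C\omega$, and it vanishes wherever $\varphi$ does.

By \eqref{eq:stein},
\[
[\varphi\ip\delta\Upsilon_X]=[\dv(\varphi\Lambda X\delta^\top\Psi/s)].
\]
The first term of $\partial_\Delta\delta$ in \eqref{eq:derivatives} contributes the trace of $\Delta\mapsto\varphi\Lambda X\Lambda^\top\Delta/s$, which is $m\varphi s$. All other contributions are linear in $\delta$. Since $X/s$ and its derivatives are $O(\sqrt T)$, there is an admissible $g_1$ with
\begin{equation}\label{eq:cross}
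2[\varphi\ip\delta\Upsilon_X]=2m[\varphi s]+\sqrt T\,[\ip{g_1}\delta].
\end{equation}

\emph{Step 3: replacing $s$ by $\kappa\sqrt T$.} The middle term on the right of \eqref{eq:s2} is at most $CT|\delta|$ in absolute value. Regularity therefore gives $|\zeta|\le CT$, and \eqref{eq:split} gives $T|\delta|^2\le CD$. Hence $(s^2-\kappa^2T)^2\le CT(D+|\zeta|)$. Apply the inequality
\[
\sqrt y\ge1+\tfrac12(y-1)-\tfrac12(y-1)^2,\qquad y\ge0,
\]
to $y=s^2/(\kappa^2T)$. We obtain
\begin{equation}\label{eq:root}
2m\varphi s\ge2m\varphi\kappa\sqrt T+\sqrt T\ip{g_2}\delta-CT^{-1/2}\varphi(D+|\zeta|),
\end{equation}
where $g_2=2m\varphi B^\top\Pi LX/(\kappa T)$ is admissible.

\emph{Step 4: absorbing the linear terms.} Put $g=g_1+g_2$ and split $\delta=\Upsilon+(\delta-\Upsilon)$. By \eqref{eq:stein},
\[
\sqrt T\,[\ip g\Upsilon]=[\dv(\sqrt T\Lambda g^\top/s)]\ge-C[\omega].
\]
Since $\|a\|_X^2\ge cT|a|^2$, completing the square gives
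\[
\sqrt T\ip g{\delta-\Upsilon}+\varphi\|\delta-\Upsilon\|_X^2\ge-C|g|^2/\varphi\ge-C\omega.
\]
Combine these two bounds with \eqref{eq:square}--\eqref{eq:root}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $\bar\kappa=\int\kappa\varphi\,d\theta$ and $\bar D_T=\int\varphi\,\E_\theta D_T\,d\theta$. We first show that
\begin{equation}\label{eq:Dlower}
\bar D_T\ge2m\bar\kappa\sqrt T-C(1+\mathcal I(\varphi)).
\end{equation}
We may assume that $\bar D_T\le2m\bar\kappa\sqrt T$. Integrate Lemma~\ref{lem:path} over regular trajectories and over the seed. Each bracket in that lemma has a nonnegative integrand, so Tonelli's theorem applies. Lemma~\ref{lem:regular} then yields
\[
\bar D_T\ge2m\sqrt T\Big(\bar\kappa-C\frac{1+\bar D_T}T\Big)-C\int\omega\,d\theta-C\frac{\sqrt T+\bar D_T}{\sqrt T},
\]
which implies \eqref{eq:Dlower}.

The theorem is trivial if the average regret is infinite. Otherwise, apply \eqref{eq:Dlower} to the first $T'$ steps; it holds trivially if $T'=0$. Then use \eqref{eq:regret} and $\sqrt T-\sqrt{T'}\le(T-T')/\sqrt T\le C$.
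\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:local}]
Translate and dilate a fixed smooth density $\varphi_1$ on the unit ball to a density $\varphi$ on the given ball. Then $\mathcal I(\varphi)=\varrho^{-2}\mathcal I(\varphi_1)$, and the supremum is at least the average.
\end{proof}

\section{Proofs of the results in Section~\ref{sec:policy}}\label{app:upper}

The safeguard and (A2) give $\max_t(|x_t|+|u_t|)\le C(T+\max_t|w_t|)$. In particular, $D_T=\OO(T^3)$, and we may assume that $T$ exceeds a constant. Fix $\theta\in\Theta$; all estimates below are uniform in $\theta$. Put
\[
h=N^{-1/2},\qquad \Fil_t=\sigma(w_s,\nu_s:s<t).
\]
Observe that $t_1\asymp t_2\asymp\sqrt N$, that $t_{i+1}-t_i\asymp t_{i+1}$, and that $N\le n_j\le N^2$.

\subsection{Proofs: Localization and a single epoch}
By \eqref{eq:stationarity}, there is $\varepsilon_0>0$ such that all matrices $A+BF$ with $|F-K|\le\varepsilon_0$ contract the norm $(x^\top Px)^{1/2}$ by a common factor less than one. For such $F$, define
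\[
\Sigma_F=(A+BF)\Sigma_F(A+BF)^\top+I,\qquad f(F)=\tr\big(\Psi(F-K)\Sigma_F(F-K)^\top\big).
\]
The function $f$ is smooth, and $f(K+a)=\|a\|_*^2+O(|a|^3)$, where $\ip a{a'}_*=\tr(\Psi a\Sigma a'^\top)$.

For $\hat\theta$ near $\theta$, put $b=B-\hat B$ and define $K^\circ$ by the linear equation
\begin{equation}\label{eq:Kcirc}
K^\circ=\hat K+\hat k(A-\hat A+bK^\circ).
\end{equation}
Choose $\varepsilon_1>0$ so that the closed $\varepsilon_1$-neighborhood of $\Theta$ lies in $\Sys$ and the following holds for $|\hat\theta-\theta|\le\varepsilon_1$. Equation \eqref{eq:Kcirc} has a unique solution, smooth in $(\theta,\hat\theta)$, and both $\hat K$ and $K^\circ$ are within $\varepsilon_0/2$ of $K$. By \eqref{eq:DK},
\begin{equation}\label{eq:alpha}
\alpha\coloneqq K^\circ-K=\Psi^{-1}b^\top\Lambda+O(|\hat\theta-\theta|^2).
\end{equation}

We analyze a \emph{localized process}, driven by the same noise. It omits the safeguard and makes three replacements:
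\begin{itemize}
\item[(R1)] a least-squares estimate from $n$ transitions is replaced by the true matrix if its Gram matrix has an eigenvalue below $c_0n$, where $c_0$ is a small constant;
\item[(R2)] an estimate of $\theta$ farther than $\varepsilon_1$ from $\theta$ is replaced by $\theta$;
\item[(R3)] a gain $F_j$ farther than $\varepsilon_0$ from $K$ is replaced by $K$.
\end{itemize}
In this process $x_t,u_t=\OO(1)$, and all variables below have moments bounded by powers of $T$. An event is \emph{negligible} if its probability is $O(T^{-a})$ for every $a$. By Cauchy--Schwarz, an identity that fails only on a negligible event may be used in our moment estimates. We will show that all replacements are negligible.

Consider an epoch of $n$ steps starting at time $\tau$, in which $u_t=Fx_t+S\nu_t$. The pair $p=(F,S)$ is $\Fil_\tau$-measurable. Either it equals $(K_{\rm s},I)$, or it lies in $\mathcal P=\{|F-K|\le\varepsilon_0,\ |S|\le C\}$. Let $y_t=(x_t,e_t,w_t)$, and let $\Gamma(p)$ be its stationary covariance, which is smooth on $\mathcal P$. For deterministic $p$, let $\Omega(p)$ be $\sum_ty_ty_t^\top$ minus its mean, computed with the noise of this epoch and zero initial state. The random function $\Omega(\cdot)$ is centered and independent of $\Fil_\tau$. Subscripts will denote blocks.

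\begin{lemma}\label{lem:epoch}
In the localized process,
\[
\sum_ty_ty_t^\top=n\Gamma(p)+\Omega(p)+\OO(1),\qquad\Omega(p)=\OO(\sqrt n).
\]
For deterministic $p_*\in\mathcal P$, we have $\E\,\Omega(p_*)^{\otimes3}=O(n)$. If also $p\in\mathcal P$ and $p-p_*=\OO(a)$, then $\Omega(p)-\Omega(p_*)=\OO(a\sqrt n)$.
\end{lemma}

\begin{proof}
The effect of the initial state decays geometrically, so removing it changes the sum by $\OO(1)$. With zero initial state, the conditional mean of the sum is $n\Gamma(p)+O(1)$. In that case $(y_t)$ is a convolution of the noise with a kernel that decays geometrically, as does its derivative in $p\in\mathcal P$.

Let $\chi$ be the standard Gaussian vector of dimension $n(d+m)$ that collects the noise of the epoch. By Young's inequality, each entry of $\Omega(p)$ equals $\chi^\top M(p)\chi-\tr M(p)$ for a symmetric matrix with
\[
\|M(p)\|_{\rm op}\le C,\qquad\|M(p)-M(p')\|_{\rm op}\le C|p-p'|\quad(p,p'\in\mathcal P).
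\]
A centered Gaussian quadratic form has variance $2|M|^2$. For $r\ge2$, its $L^r$ norm is at most $r-1$ times its $L^2$ norm \cite[Chapter~5]{janson}. A product of three such forms has mean $8\tr(M_1M_2M_3)$. Applying these facts conditionally on $\Fil_\tau$ proves the claims.
\end{proof}

Let $z_t=(x_t,e_t)$ in Stage I and $z_t=x_t$ in Stage II. In both stages, $\Gamma_{wz}(p)=0$ and $\Gamma_{zz}(p)\succeq cI$. Every epoch used for estimation has length at least $cT^{1/4}$. Lemma~\ref{lem:epoch} and Markov's inequality thus show that (R1) is negligible, also for the pooled estimate $\hat\theta$. Outside a negligible event, the least-squares error of one epoch is
\begin{equation}\label{eq:LS}
\Big(\sum_tw_tz_t^\top\Big)\Big(\sum_tz_tz_t^\top\Big)^{-1}=n^{-1}\Omega_{wz}(p)\Gamma_{zz}(p)^{-1}+\OO(n^{-1})=\OO(n^{-1/2}).
\end{equation}
In Stage I this error is expressed in the coordinates $(x,e)$: an error $[E\ \ \Delta]$ in $\theta$ appears as $[E+\Delta K\ \ \Delta]$. Summing the numerators over the epochs shows that the pooled error is $\OO(h)$. Hence (R2) is negligible as well.

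\subsection{Proofs: The probing stage}

\begin{lemma}\label{lem:stage1}
In the localized process, $\hat\theta-\theta=\OO(h)$ and
\begin{gather}
\E[\hat\theta-\theta]=O(h^2),\qquad\E[b^\top Hb]=\kappa\Psi/N+O(h^3),\label{eq:moments}\\
\E D_N+N^2\,\E f(K^\circ)=2m\kappa N+O(1).\label{eq:stage1}
\end{gather}
\end{lemma}

\begin{proof}
Let $p_*=(K,V^{1/2})$ and $\Gamma=\Gamma_{zz}(p_*)$. This matrix is block diagonal, with $\Gamma_{ee}=V$. Define
\[
\Xi_t=\sum_{s<t}w_sz_s^\top,\qquad G_t=\sum_{s<t}z_sz_s^\top,\qquad\Mart_t=\kappa^{-2}\,\Xi_t^\top H\Xi_t-G_t.
\]
Since $\tr H=\kappa^2$, both $\Xi_t$ and $\Mart_t$ are centered martingales. At the times $t=t_i$, Lemma~\ref{lem:epoch} gives $\Xi_t=\OO(\sqrt t)$ and $\Mart_t=\OO(t)$. We omit the time index when $t=N$.

Write $\tilde G=G-N\Gamma=\sum_i\tilde G_i$, where $\tilde G_i=G_{t_{i+1}}-G_{t_i}-(t_{i+1}-t_i)\Gamma$. Let $\Omega_i$ be $\Omega(p_*)$ for epoch $i$. For $i\ge1$, \eqref{eq:LS} shows that the pair used in epoch $i$ is $p_*+\OO(t_i^{-1/2})$. Therefore $\tilde G_i=\OO(\sqrt{t_i})$. Since $\tilde G_0=\OO(t_1)$, it follows that $\tilde G=\OO(\sqrt N)$. Consequently, outside a negligible event,
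\begin{equation}\label{eq:expansion}
\Xi G^{-1}=N^{-1}\Xi\Gamma^{-1}-N^{-2}\Xi\Gamma^{-1}\tilde G\Gamma^{-1}+\OO(h^3).
\end{equation}
The first term is centered and the second is $\OO(h^2)$. The last $m$ columns give $-b=N^{-1}\Xi_eV^{-1}+\OO(h^2)$. Since $\E[\Xi_e^\top H\Xi_e]=\kappa^2\E G_{ee}=\kappa^2NV+O(\sqrt N)$, we obtain \eqref{eq:moments}.

\emph{Step 1: two third-moment bounds.} We claim that
\begin{equation}\label{eq:third}
\E\,\Xi^{\otimes3}=O(N),\qquad\E[\Mart\otimes\tilde G]=O(N).
\end{equation}
For a fixed matrix $a$, the martingale $\sigma_t=\ip a{\Xi_t}$ has increments that are Gaussian given the past and the current probe. Its accumulated conditional variance is $\tr(aG_ta^\top)$. Thus $\sigma_t^3-3\sigma_t\tr(aG_ta^\top)$ is a martingale, and
\[
\E\sigma_N^3=3\,\E[\sigma_N\tr(a\tilde Ga^\top)]=O(N).
\]
Polarization gives the first claim.

For the second, the martingale property gives $\E[\Mart\otimes(\tilde G_0+\tilde G_1)]=\E[\Mart_{t_2}\otimes(\tilde G_0+\tilde G_1)]=O(t_2^2)=O(N)$. For $i\ge2$, \eqref{eq:LS} and Lemma~\ref{lem:epoch} express $t_i(\hat\theta_i-\theta)$ as a linear function of $\Omega_{i-1}$ plus $\OO(1)$. Expanding $\Gamma(p)$ at $p_*$ yields
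\[
\tilde G_i=(\Omega_i)_{zz}+\mathcal L_i(\Omega_{i-1})+\eta_i.
\]
Here $\mathcal L_i$ is a deterministic linear map of norm at most $C$, and $\eta_i=\OO(1)$ is $\Fil_{t_{i+1}}$-measurable. In particular, $\E[\Mart\otimes\eta_i]=\E[\Mart_{t_{i+1}}\otimes\eta_i]=O(t_i)$.

Since $\sum_it_i=O(N)$, it remains to show that $\E[\Mart\otimes\Omega_i]=O(t_i)$ for $i\ge1$. We may replace $\Mart$ by its increment over epoch $i$. With $Z=(\Omega_i)_{wz}$, Lemma~\ref{lem:epoch} gives $\Xi_{t_{i+1}}-\Xi_{t_i}=Z+\OO(1)$, so this increment equals
\[
\kappa^{-2}\big(\Xi_{t_i}^\top HZ+Z^\top H\Xi_{t_i}+Z^\top HZ\big)-(t_{i+1}-t_i)\Gamma+\OO(\sqrt{t_i}).
\]
Multiply by $\Omega_i$ and take expectations. The terms containing $\Xi_{t_i}$ vanish, since it is centered and independent of $\Omega_i$. The deterministic term also vanishes. The term $Z^\top HZ$ and the remainder contribute $O(t_i)$ by Lemma~\ref{lem:epoch}. This proves \eqref{eq:third}.

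\emph{Step 2: cost and information balance.} By \eqref{eq:alpha} and Taylor's theorem, $f(K^\circ)$ is the sum of $\tr(\Psi^{-1}b^\top Hb)$, a deterministic cubic form in $\hat\theta-\theta$, and a remainder $\OO(h^4)$. The cubic form has mean $O(h^4)$ by \eqref{eq:expansion} and \eqref{eq:third}. Insert \eqref{eq:expansion} in the quadratic form and use $V^{-1}\Psi^{-1}V^{-1}=\Psi/\kappa^2$:
\[
N^2\,\E f(K^\circ)=\kappa^{-2}\,\E\tr(\Psi\Xi_e^\top H\Xi_e)-\frac2{\kappa^2N}\E\tr\big(\Psi\Xi_e^\top H\Xi\,\Gamma^{-1}\tilde G_{ze}\big)+O(1).
\]
The first term equals $\E\tr(\Psi G_{ee})=\E D_N$. In the second, substitute
\[
\kappa^{-2}\Xi_e^\top H\Xi=N\Gamma_{ez}+\tilde G_{ez}+\Mart_{ez}.
\]
The last two summands contribute $O(1)$, by $\tilde G=\OO(\sqrt N)$ and \eqref{eq:third}. The first contributes $-2\E\tr(\Psi\tilde G_{ee})$. Hence
\[
\E D_N+N^2\,\E f(K^\circ)=2\,\E\tr\big(\Psi(G_{ee}-\tilde G_{ee})\big)+O(1)=2N\tr(\Psi V)+O(1),
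\]
and $\tr(\Psi V)=m\kappa$.
\end{proof}

\subsection{Proofs: The reuse stage}
For each epoch $j<j_*$, with its own random function $\Omega$, put
\[
\xi_j=\hat L_j-A-BF_j,\qquad\mu_j=n_j^{-1}\Omega_{wx}(F_j,0)\Sigma_{F_j}^{-1},\qquad\xi_j^*=n_j^{-1}\Omega_{wx}(K,0)\Sigma^{-1}.
\]
All three are $\OO(n_j^{-1/2})$, and $\xi_j=\mu_j+\OO(n_j^{-1})$ by \eqref{eq:LS}. Each $\mu_j$ is centered given the history before epoch $j$. The $\xi_j^*$ are centered, mutually independent, and independent of $\Fil_N$.

For two sequences of $d\times d$ matrices, define the bilinear map
\[
\hat\Bil_j(a,a')=\sum_{i=1}^{j-2}n_i\,(a_i-a_{j-1})\,\hat\Sigma\,\hat k(a'_{i-1}-a'_{j-1})^\top,
\]
and let $\Bil_j$ be the same map without hats. Both satisfy
\begin{equation}\label{eq:bilinear}
|\Bil_j(a,a')|\le C\log T\;\max_{i<j}\sqrt{n_i}\,|a_i|\;\max_{i<j}\sqrt{n_i}\,|a_i'|.
\end{equation}
Their difference satisfies this bound with an extra factor $|\hat\theta-\theta|$.

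Put $v_j=F_j-K^\circ$ and $\rho_j=r_j-(A-\hat A+bK^\circ)$. Then $|v_0|\le C|\hat\theta-\theta|$. Unless (R3) intervenes, \eqref{eq:gains} and \eqref{eq:Kcirc} give
\begin{equation}\label{eq:recursion}
\rho_j=\xi_j+bv_j,\qquad Y_j=\hat\Bil_j(\rho,\rho),\qquad v_j=\hat k(\rho_{j-1})-\frac{Y_j^\top\hat\Lambda}{\hat\kappa N}\quad(j\ge1),
\end{equation}
where the first identity also holds for $j=0$. We compare $v_j$ with $v_0^*=v_0$ and, for $j\ge1$,
\[
g_j=k(\xi_{j-1}^*),\qquad Y_j^*=\Bil_j(\xi^*,\xi^*),\qquad v_j^*=g_j-\frac{Y_j^{*\top}\Lambda}{\kappa N}.
\]

\begin{lemma}\label{lem:apriori}
The replacement \textup{(R3)} is negligible. Moreover, $v_j=\OO(h)$, $v_j=\OOt(n_j^{-1/2})$, and
\[
|\xi_j-\xi_j^*|+|\mu_j-\xi_j^*|=\OO(hn_j^{-1/2}),\qquad v_j-v_j^*=\OOt(hn_j^{-1/2}).
\]
\end{lemma}

\begin{proof}
The variable $\lambda=1+|\hat\theta-\theta|/h+\max_j\sqrt{n_j}\,|\xi_j|$ is $\OO(\log T)$. Hence $\lambda\le h^{-1/4}$ outside a negligible event. Assume this bound, and suppose inductively that $|\rho_i|\le2\lambda n_i^{-1/2}$ for $i<j$. By \eqref{eq:bilinear} and $N^{-1}\le n_j^{-1/2}$, the proposed gain satisfies
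\[
|Y_j|\le C\lambda^2\log T,\qquad|v_j|\le C\lambda^2n_j^{-1/2}\log T\le\varepsilon_0/2.
\]
It is therefore not replaced. Also $|bv_j|\le Ch\lambda^3n_j^{-1/2}\log T\le n_j^{-1/2}$, which closes the induction.

These bounds give $Y_j=\OOt(1)$, $v_j=\OOt(n_j^{-1/2})$ and $\rho_j=\xi_j+\OOt(hn_j^{-1/2})$. Returning to \eqref{eq:recursion}, we get $v_j=\OO(h)$, and so $F_j-K=\OO(h)$. Lemma~\ref{lem:epoch} and $n_j^{-1}\le hn_j^{-1/2}$ now give the bounds on $\mu_j-\xi_j^*$ and $\xi_j-\xi_j^*$. Finally, \eqref{eq:bilinear} yields $Y_j-Y_j^*=\OOt(h)$, and the last claim follows from \eqref{eq:recursion}.
\end{proof}

The unplanned expenditure is described by the deterministic matrices
\[
q_j=n_j\,\E[g_j\Sigma g_j^\top]=O(1),\qquad\bar q_j=\sum_{i=1}^{j-2}q_i=O(\log T).
\]

\begin{lemma}\label{lem:stage2}
For $1\le j\le j_*$, there is a deterministic matrix $\beta_j=O(1)$ such that
\begin{align}
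\E\|v_j\|_*^2&=\frac{\tr(\Psi q_j)}{n_j}+\frac{\tr(\Psi\bar q_j)}{N^2}+O\Big(\frac1{N\sqrt{n_j}}\Big)+\widetilde O\Big(\frac h{n_j}\Big),\label{eq:variance}\\
\E[v_j\mid\Fil_N]&=-\frac{(b\bar q_j+\beta_j)^\top\Lambda}{\kappa N}+\OO(h^3+n_j^{-1}).\label{eq:mean}
\end{align}
\end{lemma}

\begin{proof}
\emph{Step 1: the second moment.} By Lemma~\ref{lem:apriori}, replacing $v_j$ by $v_j^*$ changes the left side of \eqref{eq:variance} by $\widetilde O(h/n_j)$. Put
\[
Z_j=\sum_{i=1}^{j-2}n_i\,\xi_i^*\Sigma g_i^\top.
\]
This is a sum of martingale differences and a function of $\xi_0^*,\ldots,\xi_{j-2}^*$. We have
\[
Y_j^*-Z_j=\sum_{i=1}^{j-2}n_i\big(\xi_{j-1}^*\Sigma g_j^\top-\xi_i^*\Sigma g_j^\top-\xi_{j-1}^*\Sigma g_i^\top\big)=\OO\Big(\sum_{i<j}\sqrt{n_i/n_j}\Big)=\OO(1).
\]
Given $\xi_0^*,\ldots,\xi_{j-2}^*$, both this difference and $g_j$ have deterministic conditional means. They are therefore orthogonal to the centered matrix $Z_j$. It follows that
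\[
\E\|v_j^*\|_*^2=\frac{\E\tr(\Psi Z_j^\top HZ_j)}{\kappa^2N^2}+\frac{\tr(\Psi q_j)}{n_j}+O\Big(\frac1{N\sqrt{n_j}}\Big).
\]
The matrix $W_i=n_i\xi_i^*\Sigma$ equals $\sum_tw_tx_t^\top$ for the gain $K$ and zero initial state. Hence $\E[W_i^\top HW_i]=\kappa^2n_i\Sigma+O(1)$. As $W_i$ is independent of $g_i$, we get $\E[Z_j^\top HZ_j]=\kappa^2\bar q_j+O(1)$. This proves \eqref{eq:variance}.

\emph{Step 2: covariances.} The only square in the quadratic form $Y_i^*$ is that of $\xi_{i-1}^*$. A product of entries of $\xi^*_{l_1},\xi^*_{l_2},\xi^*_{l_3}$ has mean zero unless $l_1=l_2=l_3$. Using also $Y_i^*=Z_i+\OO(1)$ and the independence of $Z_i$ and $\xi_{i-1}^*$, we obtain, for $i\ge1$,
\begin{equation}\label{eq:cov}
\E[v_i^*\otimes\xi_l^*]=0\quad(l\ne i-1),\qquad
\E[v_i^*\otimes\xi_{i-1}^*]=\E[g_i\otimes\xi_{i-1}^*]+O\Big(\frac1{N\sqrt{n_i}}\Big).
\end{equation}
These variables are independent of $\Fil_N$. For $i=0$, we have $\E[v_0^*\otimes\xi_l^*\mid\Fil_N]=0$ for every $l$.

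\emph{Step 3: the conditional mean of $Y_j$.} By \eqref{eq:recursion}, \eqref{eq:bilinear} and Lemma~\ref{lem:apriori},
\[
Y_j=\hat\Bil_j(\xi,\xi)+\Bil_j(bv^*,\xi^*)+\Bil_j(\xi^*,bv^*)+\OOt(h^2).
\]
We take the conditional mean of each term given $\Fil_N$.

In the first term, replacing $\xi$ by $\mu$ costs $\OO(\sum_in_i^{-1/2})=\OO(h)$. Products of distinct $\mu_i$ have conditional mean zero. The only remaining product is
\[
\Big(\sum_{i=1}^{j-2}n_i\Big)\mu_{j-1}\hat\Sigma\,\hat k(\mu_{j-1})^\top=\Big(\sum_{i=1}^{j-2}n_i\Big)\xi_{j-1}^*\Sigma g_j^\top+\OO(h).
\]
Its conditional mean is $\beta_j+\OO(h)$ for a deterministic $\beta_j=O(1)$.

By \eqref{eq:cov}, the second term has conditional mean
\[
b\sum_{i=1}^{j-2}n_i\,\E\big[(v_i^*-v_{j-1}^*)\Sigma(g_i-g_j)^\top\big]=b\sum_{i=1}^{j-2}\Big(q_i+O\Big(\frac{\sqrt{n_i}}N\Big)\Big)=b\bar q_j+\OO(h).
\]
In the third term, \eqref{eq:cov} leaves only the pairing of $\xi_{j-2}^*$ with $v_{j-1}^*$, which contributes $O(|b|)$. Altogether,
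\[
\E[Y_j\mid\Fil_N]=b\bar q_j+\beta_j+\OO(h)=\OO(1).
\]

\emph{Step 4: the conditional mean of $v_j$.} Put $\bar v_j=\E[v_j\mid\Fil_N]$. Since $\E[\xi_{j-1}\mid\Fil_N]=\OO(n_j^{-1})$ and $\hat\Lambda/\hat\kappa=\Lambda/\kappa+\OO(h)$, \eqref{eq:recursion} gives
\[
\bar v_j=\hat k(b\bar v_{j-1})-\frac{(b\bar q_j+\beta_j)^\top\Lambda}{\kappa N}+\OO(h^3+n_j^{-1}).
\]
As $\bar v_{j-1}=\OO(h)$, we first obtain $\bar v_j=\OO(h^2)$ for all $j\ge1$. The term $\hat k(b\bar v_{j-1})$ is then $\OO(h^3)$ for $j\ge2$, and it is $\OO(n_1^{-1})$ for $j=1$. This proves \eqref{eq:mean}.
\end{proof}

\subsection{Proofs: Regret guarantees}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We first work in the localized process. Let $n_j'$ be the actual length of epoch $j$, so that $n_j'=n_j$ for $j<j_*$. Since $e_t=(F_j-K)x_t$ and $F_j-K=\OO(h)$, Lemma~\ref{lem:epoch} shows that this epoch contributes $n_j'\,\E f(F_j)+O(h^2)$ to $\E D_T$.

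Taylor's theorem at $K^\circ=K+\alpha$ gives
\[
f(F_j)=f(K^\circ)+Df(K^\circ)[v_j]+\|v_j\|_*^2+\OOt(h/n_j).
\]
The linear functional $Df(K^\circ)$ is $\Fil_N$-measurable and differs from $2\ip\alpha\cdot_*$ by $\OO(h^2)$. Also $\E\alpha=O(h^2)$, by \eqref{eq:alpha} and \eqref{eq:moments}. For $j\ge1$, we insert \eqref{eq:mean}, then \eqref{eq:alpha} and \eqref{eq:moments}:
\begin{align*}
\E\,Df(K^\circ)[v_j]&=-\frac2{\kappa N}\E\ip{\alpha}{\bar q_jb^\top\Lambda}_*+O(h^4+h/n_j)\\
&=-\frac2{\kappa N}\tr\big(\E[b^\top Hb]\,\bar q_j\big)+O(h^4+h/n_j)
=-\frac{2\tr(\Psi\bar q_j)}{N^2}+O(h^4+h/n_j).
\end{align*}
Adding \eqref{eq:variance} and using $h^4\le1/(N\sqrt{n_j})$, we find
\begin{equation}\label{eq:balance}
\E f(F_j)=\E f(K^\circ)+\frac{\tr(\Psi q_j)}{n_j}-\frac{\tr(\Psi\bar q_j)}{N^2}+O\Big(\frac1{N\sqrt{n_j}}\Big)+\widetilde O\Big(\frac h{n_j}\Big).
\end{equation}

Multiply by $n_j'$ and sum over $j\ge1$. The error terms sum to $O(1)$, since $\sum_j\sqrt{n_j}=O(N)$ and $j_*=O(\log T)$. Put $\mathcal E_T=\tr(\Psi\bar q_{j_*})$. We have
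\[
\sum_{j\ge1}n_j'=T-2N=N^2+O(N),\qquad|\bar q_{j_*}-\bar q_j|\le C(j_*-j),\qquad\sum_jn_j(j_*-j)=O(N^2).
\]
Therefore
\[
\sum_{j\ge1}\frac{n_j'}{n_j}\tr(\Psi q_j)=\mathcal E_T+O(1),\qquad
\sum_{j\ge1}\frac{n_j'}{N^2}\tr(\Psi\bar q_j)=\mathcal E_T+O(1),
\]
and the two logarithmic sums cancel. Epoch $0$ contributes $O(Nh^2)=O(1)$, and $\E f(K^\circ)=O(1/N)$. By \eqref{eq:stage1},
\[
\E D_T=\E D_N+N^2\,\E f(K^\circ)+O(1)=2m\kappa\sqrt T+O(1).
\]
In addition, $\E[x_T^\top Px_T]=O(1)$.

The actual and localized processes coincide unless a replacement occurs or the localized process has $|x_t|+|u_t|>T$ at some time. These events are negligible. In both processes, $D_T$ and $|x_T|^2$ have second moments bounded by a power of $T$. The last two estimates thus hold for the actual process, and \eqref{eq:regret} completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:optimal}]
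Theorem~\ref{thm:upper} gives both upper bounds. Corollary~\ref{cor:local}, applied to a fixed ball in $\Theta$, and Theorem~\ref{thm:lower} give the lower bounds.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:log}]
Repeat the preceding argument with $Y_j=Y_j^*=0$. Stage I and Lemma~\ref{lem:apriori} are unaffected. The terms containing $\bar q_j$ or $\beta_j$ disappear from \eqref{eq:variance}, \eqref{eq:mean} and \eqref{eq:balance}. Hence
\[
\Reg_T(\pi^0,\theta)=2m\kappa\sqrt T+\mathcal E_T+O(1).
\]
The rows of $\sqrt{n_j}\,\xi_j^*$ are uncorrelated, and each has covariance $\Sigma^{-1}+O(n_j^{-1})$. If $k\ne0$, then for large $T$ the numbers $\tr(\Psi q_j)=n_j\E\|k(\xi_{j-1}^*)\|_*^2$ lie between two positive constants that depend on $\theta$. Since $j_*\asymp\log T$, we obtain $\mathcal E_T\asymp\log T$.
\end{proof}

\end{document}
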